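# Concealment Depth and the Price of Safe Opponent Exploitation under Showdown Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A fold can hide a mistake, and a hidden mistake is hard to exploit safely. We determine what safety costs an agent whose total expected shortfall below the game value must be at most $B$ against every adaptive opponent. Fix any finite two-player zero-sum game, any rule for disclosing cards, and any stationary opponent to whom no equilibrium plan is a best response. As $B\to0$, the least total regret is bounded, asymptotic to $c\log(1/B)$ with an explicit $c$, of order $B^{-d}$ for a positive integer $d$, or infinite. The exponent is the opponent's *concealment depth*, computed by a recursion on observation fibers. Every integer occurs, and the depth can be exponential in the size of the game. The lower bounds hold even if the agent knows the opponent. One strategy that does not know her attains every finite order, up to an additive $O(\log^2T)$ over $T$ hands. At zero risk, an opponent can be exploited beyond equilibrium play exactly when equilibrium play can make her produce an observation that no equilibrium opponent produces. The main tool is a hedging theorem: the risk needed to run an experiment equals its worst loss against equilibrium opponents alone.

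## 1 Introduction

Folds make an opponent's mistakes hard to prove. A player who calls with the worst hand has to show it. A player who folds the best hand looks like anyone else who folds. An agent that guarantees the game value must pay for its deviations with evidence, and censoring decides which evidence exists.

Guo (2026) prices evidence one hand at a time. Each plan may lose a slack $\rho$, and the safe observation capacity of a target is the largest reach that this slack permits. Over $T$ hands, however, a fixed slack risks $\rho T$, and the final response is still restricted. Ganzfried and Sandholm (2015) ask for more: risk nothing in total, and best-respond once the opponent has paid for it. Their algorithms are safe but carry no exploitation guarantee. Müller et al. (2025) give such a guarantee at total risk one, provided that an equilibrium plan has full support. Poker equilibria generally do not.

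This leaves the underlying question. Given a game, an opponent and a total risk $B$, can the opponent be fully exploited, and how many hands does safety cost? Table 1 gives the answer.

| Opponent | What equilibrium play reveals | Least total regret as $B\to0$ |
|---|---|---|
| Exposed | An observation impossible in equilibrium | Bounded, even at $B=0$ |
| Depth $0$, not exposed | Frequencies that fit no equilibrium | $(c+o(1))\log(1/B)$ |
| Depth $1\le d<\infty$ | No deviation, but enough to insure further probes | $\Theta(B^{-d})$ |
| Twin | No deviation, and insured probes find none | Infinite |

*Table 1: The price of safety against an opponent to whom no equilibrium plan is a best response.*

The polynomial rates arise because evidence is bought in stages. A probe may lose against some equilibria, but not against those that fit the frequencies seen so far. It can then be insured by bets on those frequencies. Its own observations may insure a second probe, and so on. With risk $B$, a stream of $n$ observations insures about $B\sqrt n$ plays of the next probe. It insures about $Bn$ plays if the bet is on an event that the opponent never produces. Composing these two maps yields the integer exponents.

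**Contributions.**

- We represent every safe strategy as a per-hand floor with self-financing slack, and show that only equilibrium opponents set the price of an experiment (Thms. 1–2).
- We characterize exploitation at zero risk and show that censoring changes the answer (Thm. 3).
- We prove the classification in Table 1, and find the exact exponential rate at which larger budgets overcome a twin (Thms. 4–5).
- We give one strategy that attains all the finite orders without knowing the opponent (Thm. 6), and games that realize every depth (§6).

## 2 Related Work

**Safe response and model acquisition.** Restricted responses trade exploitation against per-hand exploitability (Johanson et al. 2007), recently on schedules set by statistical confidence (Li and Huang 2026). McCracken and Bowling (2004) and Ganzfried and Sandholm (2015) introduced the running budget on which our credit is modeled. The latter update it by a pessimistic completion of the observed play. Our credit also admits bets across observations, which drive the rates below. The safe set, observation fibers and the idea of a twin follow Guo (2026).

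**Learning under a risk budget.** Small regret to one comparator can coexist with no-regret learning under full information (Even-Dar et al. 2008), but generally not under bandit feedback (Lattimore 2015). Müller et al. (2025) recover it for full-support comparators, and conservative bandits impose a related constraint (Wu et al. 2016). The regret bounds of Müller et al. cover adversarial sequences. Ours concern stationary opponents, but hold in every game and at every risk level.

**Pricing information by betting.** Theorems 1–2 are analogues of superhedging duality (Föllmer and Kramkov 1997) and of Cover's (1965) characterization of achievable prediction scores. Equilibrium opponents play the part of risk-neutral measures. Credit is a test supermartingale (Ramdas et al. 2020), and the logarithmic regime uses growth-optimal e-values (Grünwald et al. 2024). Gauthier et al. (2026) use e-values to detect departures from equilibrium. Our information ratios follow Chernoff (1959), Verdú (1990), and Graves and Lai (1997). Staged exploration appears in Mansour et al. (2016), and exponents that double at each stage appear in conic error bounds (Sturm 2000). The classification is in the spirit of Bartók et al. (2014), with risk in place of the horizon.

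## 3 Preliminaries and Problem Setup

The agent repeatedly plays a finite two-player zero-sum extensive-form game with perfect recall.

### 3.1 Sequence Form and Total Risk

Let $\mathcal X$ and $\mathcal Y$ be the players' sequence-form polytopes, $\mathcal A$ the agent's pure plans, and $U(x,y)$ its expected payoff. Shift and scale payoffs so that the game value is $0$ and realized payoffs lie in $[-1,1]$. Put

$$\mathcal S(\rho)=\{x:\min_yU(x,y)\ge-\rho\},\qquad V(y)=\max_{x\in\mathcal X}U(x,y),\qquad V_0(y)=\max_{x\in\mathcal S(0)}U(x,y).$$

The opponent's equilibria form the polytope $\mathcal Y^*=\{y:V(y)=0\}$. For $y^*\in\mathcal Y^*$, the *loss* $\ell(x,y^*)=-U(x,y^*)$ is nonnegative.

A strategy selects each hand's plan from past observations and its own randomness. An adaptive opponent knows the strategy and the agent's past observations. A strategy is **$B$-safe** if its payoffs satisfy $\mathbb E\sum_{t\le T}u_t\ge-B$ for every $T$ and every adaptive opponent. Our constructions remain safe if she also sees the agent's past coin flips.

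### 3.2 Observation Protocol and Fiber

Each hand ends with an observation $o$ in a finite set $O$. It records the agent's own information and actions, together with whatever the rules disclose. By perfect recall its law is

$$P_{x,y}(o)=x(o)\,q_y(o),$$

where $x(o)$ is the realization weight of the agent's sequence in $o$, and $q_y(o)\ge0$ is linear in $y$. For $A\subseteq\mathcal A$, let $O(A)$ be the set of $o$ with $a(o)=1$ for some $a\in A$.

Fix the opponent $y$ to be exploited. Her *equilibrium fiber* on $J\subseteq O$ is

$$\mathcal F(J)=\{y^*\in\mathcal Y^*:q_{y^*}(o)=q_y(o)\text{ for all }o\in J\}.$$

Thus $\mathcal F(O(A))$ consists of the equilibria that no plan in $A$ distinguishes from $y$.

**Assumptions.**

**(A1) Known game.** The rules and chance probabilities are known.

**(A2) Observed payoff.** The payoff is a function $u(o)$ of the observation.

Showdown censoring satisfies (A2). We need no reveal certificate and no support condition.

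### 3.3 Problem Statement

Against the stationary opponent $y$, regret is $\mathrm{Reg}_T=TV(y)-\mathbb E\sum_{t\le T}u_t$. The **price of safety** is

$$R_y(B)=\inf_{B\text{-safe strategies}}\ \sup_T\ \mathrm{Reg}_T .$$

The infimum includes strategies designed for $y$, so $R_y(B)$ measures the cost of safety alone. Section 5 adds the cost of learning. Constants may depend on the game and on $y$, but never on $B$ or $T$.

## 4 Theory

Appendix A contains the complete proofs.

### 4.1 Safety Is a Self-Financing Floor

A *move* at credit $k\ge0$ draws a plan with a private coin, plays it, and sets a new credit $k'\ge0$ from the coin and the observation. It is *covered* against $y'$ if

$$\mathbb E_{y'}[k'-u]\le k. \tag{1}$$

**Theorem 1 (Credit representation).** *A strategy that starts with credit at most $B$ and makes only moves covered against all of $\mathcal Y$ is $B$-safe. Conversely, every $B$-safe strategy is equivalent to one of this form whose plan $x_t$ and credit $k_t$ are functions of past observations. In that form, $x_t\in\mathcal S(k_t)$.*

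### 4.2 Only Equilibrium Opponents Set the Price

**Lemma 1 (Hedge).** *There is a constant $H$, depending only on the game, with the following property. If $g$ is affine on $\mathcal Y$, $g\le0$ on $\mathcal Y^*$, and $M\ge H\max_{\mathcal Y}|g|$, then some plan $z$ satisfies $g(y')\le M\,U(z,y')$ for all $y'\in\mathcal Y$.*

Suppose a move is covered against $\mathcal Y^*$ only. Apply the lemma to $g(y')=\mathbb E_{y'}[k'-u]-k$. To **hedge** the move, make it with probability $1/(1+M)$, and otherwise play $z$ and leave the credit unchanged. The excess in (1) becomes

$$\frac{g(y')-MU(z,y')}{1+M}\le0 .$$

The hedged move is therefore covered against every opponent. Hedging costs time but no risk.

**Theorem 2 (Equilibrium pricing).** *Consider an experiment, meaning a rule that chooses plans from past observations for a bounded number of hands. Let $B^*$ be its largest expected loss against adaptive opponents confined to $\mathcal Y^*$. Some $B^*$-safe strategy completes the experiment in finite expected time by interleaving its hands with others. No interleaving that completes it has smaller risk, if the opponent learns after each hand whether it belonged to the experiment.*

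### 4.3 Zero Risk Requires an Impossible Observation

**Definition 1 (Exposure).** The opponent $y$ is *exposed* if there are $x\in\mathcal S(0)$ and $o\in O$ with $P_{x,y}(o)>0$ and $q_{y^*}(o)=0$ for all $y^*\in\mathcal Y^*$.

**Theorem 3 (Zero-risk law).**

1. *If $y$ is not exposed, every $0$-safe strategy earns at most $V_0(y)$ in expectation in each hand.*
2. *One $0$-safe strategy has long-run average payoff $V(y)$ against every exposed $y$, and $V_0(y)$ against every other $y$.*
3. *If each hand's full history is disclosed, then $y$ is exposed exactly when $V_0(y)>0$.*

With open cards, any gift to an equilibrium plan therefore unlocks a full best response. Under censoring this fails, already in Kuhn poker (§6.1).

### 4.4 Concealment Depth

Let $Z=\{o:q_y(o)=0\}$. Say that $J$ *insures* a plan $a$ if $\ell(a,\cdot)=0$ on $\mathcal F(J)$.

**Definition 2 (Concealment depth).** For an integer $n\ge0$, put $A_e=\varnothing$ for $e>n$. For $e=n,n-1,\dots,0$, define

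$$J_e=O(A_{2e+2})\cup\bigl(O(A_{e+1})\cap Z\bigr),\qquad A_e=\{a\in\mathcal A:J_e\text{ insures }a\}. \tag{2}$$

The *depth* $d(y)$ is the least $n$ for which $\mathcal F(O(A_0))=\varnothing$. It is $\infty$ if there is no such $n$.

Informally, $A_e$ contains the plans that can be afforded $B^{-e}$ times within $B^{-n}$ hands. Downward induction gives $A_{e+1}\subseteq A_e$. The set $A_n$ contains every pure plan used in an equilibrium mixture, so exposed opponents have depth $0$.

**Definition 3 (Twin).** The opponent $y$ is a *twin* if some $y^*\in\mathcal Y^*$ satisfies $P_{a,y}=P_{a,y^*}$ for every pure best response $a$ to $y^*$.

**Lemma 2.** *$d(y)=\infty$ exactly when $y$ is a twin. Otherwise $d(y)\le2^{|O|+1}-2$.*

### 4.5 The Price of Safety

For $x\in\mathcal S(0)$, define

$$K(x)=\min_{y^*\in\mathcal Y^*}\mathrm{KL}(P_{x,y}\|P_{x,y^*}),\qquad c(y)=\inf_{x\in\mathcal S(0):\,K(x)>0}\frac{V(y)-U(x,y)}{K(x)} .$$

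**Theorem 4 (Classification).** *Suppose $V(y)>V_0(y)$. Exactly one of the following cases holds as $B\downarrow0$.*

1. *$y$ is exposed, and $R_y(0)<\infty$.*
2. *$y$ has depth $0$ and is not exposed. Then $0<c(y)<\infty$ and $R_y(B)=(c(y)+o(1))\log(1/B)$.*
3. *$1\le d(y)<\infty$, and $R_y(B)=\Theta(B^{-d(y)})$.*
4. *$y$ is a twin. Then every $B$-safe strategy earns $O(B)$ per hand, so $R_y(B)=\infty$ for small $B$.*

If $V(y)=V_0(y)$, an equilibrium plan already has zero regret.

*Proof sketch for case 3.* At credit $k$, play level $e$ with probability proportional to $k^{d-e}$, and charge its possible loss to bets on levels $e+1$ and $2e+2$. Against $y$, the credit has drift of order $k^{d+1}$ and variance of order $k^{d+2}$. It thus doubles in about $k^{-d}$ hands. For the lower bound, mix equilibria from the fibers $\mathcal F(J_e)$ at scales $B^{e+1}$. The mixture punishes every plan that could distinguish it from $y$ in time. ∎

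### 4.6 Twins Yield Exponentially to Larger Budgets

Let $L_y(B)$ be the infimum of $\limsup_T\mathrm{Reg}_T/T$ over $B$-safe strategies. With $\inf\varnothing=\infty$, define

$$I(y)=\inf\bigl\{\lambda\ge0:\ \exists y^*\in\mathcal Y^*\ \ \forall a\in\mathcal A,\quad \mathrm{KL}(P_{a,y^*}\|P_{a,y})\le\lambda\,\ell(a,y^*)\bigr\}.$$

**Theorem 5 (Information per unit risk).** *Suppose $V(y)>0$. For every $0<\lambda<I(y)$ there is $C_\lambda$ such that, for all $B>0$,*

$$V(y)\,e^{-I(y)B}\le L_y(B)\le C_\lambda e^{-\lambda B}.$$

## 5 Hedged Active Funding

The bets behind Theorem 4 can be chosen from a countable list that depends only on the game. Hedged Active Funding (HAF) keeps one *account* for each entry of that list (App. A.3). Account $i\ge1$ starts with balance $2^{-i}B$. A common *reserve* starts at zero and finances a bandit learner over $\mathcal A$.

**Algorithm 1: One hand of HAF.**

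1. **Respond.** If the reserve is at least $1$, let the learner play, add the payoff to the reserve, and end the hand.
2. **Route.** Otherwise draw account $i$ with probability $2^{-i}$.
3. **Probe.** Make that account's move, hedged.
4. **Transfer.** If its balance is now at least $1$, move $1/2$ to the reserve.

**Theorem 6 (Universal strategy).** *For $0<B\le1/2$, HAF is $B$-safe. Against every $y$ that is not a twin,*

$$\mathrm{Reg}_T\le C_y\bigl(\Pi_y(B)+\log^2(2T)\bigr).$$

*Here $\Pi_y(B)$ is $1$ if $y$ is exposed, $\log(1/B)$ for any other $y$ of depth $0$, and $B^{-d(y)}$ for positive depth.*

## 6 Worked Instances

The poker values below are in chips, relative to the game value.

### 6.1 A Gift That Cannot Be Spent

Let the agent move first in Kuhn (1950) poker. Its equilibrium plans never open by betting the queen, and they bluff the jack with probability at most $1/3$.

Suppose the opponent plays her equilibrium but folds the king to a bet with probability $t>0$. Then $V_0=t/6$ and $V\ge t/2$. She is not exposed, because her queen also folds in equilibrium. No $0$-safe strategy earns more than $t/6$ per hand from her.

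If folded cards were shown, a $0$-safe strategy would earn $V$ in the long run. An opponent who instead sometimes calls with the jack is exposed under the ordinary rules.

### 6.2 Three Regimes in One Poker Game

Each player antes $1$. The opponent holds an ace or a queen, and the agent holds a king or a jack, independently and uniformly. With the ace she may show it at once and win, or check. With the queen she checks. After a check, the agent checks to showdown or bets $2$, and she then calls or folds.

Let the ace check with probability $w$. Let the queen and ace call with probabilities $p$ and $p'$, and put $t=w(2p'-1)$. Relative to checking, betting the king gains $(p-t)/2$ and betting the jack gains $(1-2p-t)/2$. Her equilibria are the plans that make both gains nonpositive. They require $w\ge1/3$, and at $w=1/3$ they force $p'=1$ and $p=1/3$. The agent's only equilibrium plan is to check, which reveals $w$.

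Consider the over-folder with $p=0$, $p'=1$ and $w<1$. Here $V=(1-w)/2$ and $V_0=0$.

- If $w<1/3$, she has depth $0$, and $R_y(B)\sim\frac{1-w}{\mathrm{kl}(w,1/3)}\log(1/B)$, where $\mathrm{kl}$ is the Bernoulli divergence.
- If $w=1/3$, the checking frequency insures both bets. No outcome of checking lies in $Z$, so $d=2$ and $R_y(B)=\Theta(B^{-2})$.
- If $w>1/3$, she is a twin of the equilibrium with the same $w$, $p=1/3$ and $p'=1$.

### 6.3 Every Depth Occurs

Fix $t_0,\dots,t_{m-1}\in\{0,\frac12\}$ and $t_m=\frac12$. The agent secretly picks $i\in\{0,\dots,m+1\}$, and a fair coin selects one of two branches.

- In the first, the opponent chooses a bit $b_i$, which is shown and pays nothing.
- In the second, she chooses a bit $b_{i-1}$, and the agent receives $t_{i-1}-b_{i-1}$.

She sees only the index of the requested bit. A branch with an index outside $\{0,\dots,m\}$ pays nothing.

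Write $w_i=\mathbb Eb_i$. Her equilibria are the vectors with $w_i\ge t_i$ for all $i$. Let $y$ have $w_i=t_i$ for $i<m$, and $w_m=1/4$.

In (2), action $i+1$ first becomes insured when action $i$ pins $w_i$. It does so through an observation in $Z$ exactly when $t_i=0$. The fiber becomes empty once action $m$ is available. Hence $d(y)=e_0$, where $e_m=0$ and

$$e_i=\begin{cases}e_{i+1}+1,&t_i=0,\\ 2e_{i+1}+2,&t_i=\frac12.\end{cases}$$

Taking $t_i=0$ for all $i<m$ gives depth $m$. Taking all $t_i=\frac12$ gives depth $2^{m+1}-2$ in a game of size $O(m)$.

## 7 Discussion and Conclusion

Equilibrium opponents set the price of information, and concealment depth converts that price into hands. This determines the order of the cost of safety for every stationary opponent in every finite zero-sum game satisfying (A1)–(A2).

The results have limits. Safety holds against adaptive opponents, but the exploitation guarantees assume stationarity. The constants are not uniform in $y$, and HAF is not claimed to be computationally efficient. Positive finite depth is a boundary phenomenon, as §6.2 illustrates. Bounds that are uniform near such boundaries remain open.

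## References

- Bartók, G.; Foster, D.; Pál, D.; Rakhlin, A.; and Szepesvári, C. 2014. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- Chernoff, H. 1959. Sequential design of experiments. *Ann. Math. Statist.* 30.
- Cover, T. 1965. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*.
- Even-Dar, E.; Kearns, M.; Mansour, Y.; and Wortman, J. 2008. Regret to the best vs. regret to the average. *Machine Learning* 72.
- Föllmer, H.; and Kramkov, D. 1997. Optional decompositions under constraints. *Probab. Theory Relat. Fields* 109.
- Ganzfried, S.; and Sandholm, T. 2015. Safe opponent exploitation. *ACM Trans. Econ. Comput.* 3.
- Gauthier, E.; Bach, F.; and Jordan, M. 2026. Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427.
- Graves, T.; and Lai, T. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
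- Grünwald, P.; de Heide, R.; and Koolen, W. 2024. Safe testing. *J. R. Stat. Soc. B* 86.
- Guo, J. 2026. Safe observation capacity for opponent exploitation under showdown censoring. arXiv:2608.09954.
- Hoffman, A. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Johanson, M.; Zinkevich, M.; and Bowling, M. 2007. Computing robust counter-strategies. *NIPS*.
- Kuhn, H. 1950. A simplified two-person poker. *Contributions to the Theory of Games* 1.
- Lattimore, T. 2015. The Pareto regret frontier for bandits. *NIPS*.
- Li, B.; and Huang, L. 2026. Agents that certify their own exploits. arXiv:2607.28520.
- Mansour, Y.; Slivkins, A.; Syrgkanis, V.; and Wu, Z. S. 2016. Bayesian exploration: incentivizing exploration in Bayesian games. *EC*.
- McCracken, P.; and Bowling, M. 2004. Safe strategies for agent modelling in games. *AAAI Fall Symposium*.
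- Müller, A.; Schneider, J.; Skoulakis, S.; Viano, L.; and Cevher, V. 2025. Best of both worlds: regret minimization versus minimax play. *ICML*.
- Ramdas, A.; Ruf, J.; Larsson, M.; and Koolen, W. 2020. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
- Sturm, J. 2000. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10.
- Verdú, S. 1990. On channel capacity per unit cost. *IEEE Trans. Inf. Theory* 36.
- Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. *ICML*.

## A Proofs

Roadmap: A.1 proves Theorems 1–2 and Lemma 1, and A.2 proves Lemma 2. A.3–A.4 construct the accounts and prove Theorems 3 and 6. A.4–A.7 prove the four cases of Theorem 4, and A.7 also proves Theorem 5.

We use Hoffman's (1952) bound: the distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation. When convenient, each hand's plan is realized by drawing a pure plan $a_t$. Regret is then $\mathbb E\sum_t(V(y)-U(a_t,y))$, a sum of terms in $[0,2]$.

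### A.1 Credit and Hedging

**Proof of Theorem 1.** Summing (1) gives $\mathbb E\sum_{t\le T}u_t\ge\mathbb Ek_{T+1}-k_1\ge-B$.

For the converse, replace each plan by its conditional mean $x(\mathbf o)$ given the observation history $\mathbf o$. The probability of $\mathbf o$ factors into an agent term and an opponent term. The conditional mean therefore does not depend on the opponent, and the replacement changes no observation law. Put $k^0=0$ and

$$k^{n+1}(\mathbf o)=\max_{y'\in\mathcal Y}\mathbb E_{x(\mathbf o),y'}\bigl[k^n(\mathbf oo)-u(o)\bigr].$$

This is the worst expected loss over the next $n+1$ hands. An equilibrium opponent shows that $k^1\ge0$, so $k^n$ increases with $n$. Safety gives $k^n(\varnothing)\le B$. The limit satisfies (1) by monotone convergence, and is therefore finite on every history that some opponent can reach. Finally, $k'\ge0$ in (1) gives $U(x_t,y')\ge-k_t$. ∎

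**Proof of Lemma 1.** Within $\mathcal Y$, the set $\mathcal Y^*$ is defined by the inequalities $U(a,\cdot)\le0$. Hoffman's bound gives $\operatorname{dist}(y',\mathcal Y^*)\le H_1V(y')$. The affine functions on $\mathcal Y$ form a finite-dimensional space, so $g$ is Lipschitz with constant $H_2\max|g|$. With $H=H_1H_2$ we obtain $g\le MV$, that is,

$$\max_{y'}\min_x\,[g(y')-MU(x,y')]\le0 .$$

The minimax theorem supplies $z$. ∎

**Proof of Theorem 2.** Set the credit to $0$ when the experiment ends. At earlier histories, define it by backward induction as $k(\mathbf o)=\max_{y^*\in\mathcal Y^*}\mathbb E[k(\mathbf oo)-u(o)]$. It is nonnegative, starts at $B^*$, and makes each move covered against $\mathcal Y^*$. Hedge every move, and play an equilibrium plan afterwards. There are finitely many histories, so the hedging delays have bounded means.

Conversely, let the opponent hold the maximizing equilibrium for the experiment's next hand until that hand occurs. The experiment's hands lose $B^*$ in expectation, and all other hands have nonnegative loss. ∎

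### A.2 Depth and Twins

**Proof of Lemma 2.** Let $C_0$ be the plans insured by $\varnothing$, and $C_{i+1}$ the plans insured by $O(C_i)$. These sets increase with $i$. Since $O(A_{2e+2})\subseteq J_e\subseteq O(A_{e+1})$, induction gives

$$A_e\subseteq C_{n-e},\qquad C_i\subseteq A_e\quad\text{whenever }2^i(e+2)-2\le n .$$

Thus $d(y)<\infty$ exactly when $\mathcal F(O(C_i))=\varnothing$ for some $i$, and then $d(y)\le2^{i+1}-2$. The sets $O(C_i)$ grow strictly until they stabilize, so we may take $i\le|O|$.

Suppose no such $i$ exists, and let $C$ be the limit of the $C_i$. Take $y^*$ in the relative interior of $\mathcal F(O(C))$. A nonnegative affine function that vanishes at $y^*$ vanishes on the whole fiber. The pure best responses to $y^*$ are therefore exactly $C$, and $y$ is a twin.

Conversely, let $y^*$ witness that $y$ is a twin. By induction, every $C_i$ consists of best responses to $y^*$, and $y^*\in\mathcal F(O(C_i))$. ∎

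### A.3 Funding Accounts

**The exposure account.** Fix $x^\circ\in\mathcal S(0)$ with maximal support. This account plays $x^\circ$ and pays $1$ directly to the reserve on any observation that no equilibrium opponent produces. The move is covered against $\mathcal Y^*$ with zero balance. Against an exposed opponent it pays with a fixed positive probability.

**Bets for finite depth.** Let $d=d(y)<\infty$, and take the sets (2) with $n=d$. Let $x_e$ be the uniform mixture over $A_e$. Write $\mathbb E_{e,y'}$ for expectation under $P_{x_e,y'}$.

For each $e$, we claim that there is an affine function $\psi_e(y')=\beta_0+\sum_{o\in J_e}\beta_oq_{y'}(o)$ with

$$\ell(x_e,\cdot)\le\psi_e\ \text{ on }\mathcal Y^*,\qquad\psi_e(y)\le0 .$$

Let $Q$ be the polytope $\{q_{y^*}|_{J_e}:y^*\in\mathcal Y^*\}$. On $Q$, the function

$$v\mapsto\max\{\ell(x_e,y^*):y^*\in\mathcal Y^*,\ q_{y^*}|_{J_e}=v\}$$

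is concave and piecewise linear, hence a minimum of finitely many affine functions. If $q_y|_{J_e}\in Q$, one of them vanishes there, because $J_e$ insures $A_e$. Otherwise $q_y|_{J_e}$ violates one of finitely many affine inequalities $\chi\le0$ that define $Q$. Then $\psi_e=1-N\chi$ works for a large integer $N$. This proves the claim.

Define two charges:

- $f_e(o)=\beta_0+\beta_o/x_{2e+2}(o)$ on $O(A_{2e+2})$;
- $h_e(o)=\beta_o/x_{e+1}(o)$ on $J_e\setminus O(A_{2e+2})\subseteq Z$, and $h_e=0$ elsewhere.

If $2e+2>d$, then $\beta_0=\psi_e(y)\le0$ can be dropped, and we omit $f_e$. If $e=d$, we omit $h_e$ as well. With omitted terms read as zero,

$$\ell(x_e,y^*)\le\mathbb E_{2e+2,y^*}f_e+\mathbb E_{e+1,y^*}h_e\quad(y^*\in\mathcal Y^*),\qquad\mathbb E_{2e+2,y}f_e\le0. \tag{3}$$

Since $\mathcal F(O(A_0))$ is empty, $y$ violates a defining inequality of the corresponding projection. The same reweighting turns it into a function $r$ with

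$$\mathbb E_{0,y^*}r\le0\quad(y^*\in\mathcal Y^*),\qquad\mu:=\mathbb E_{0,y}r>0. \tag{4}$$

All these objects come from a countable list that does not depend on $y$.

**The move.** Fix a small $s$ of the form $1/N$. At balance $k\in(0,1)$, put $\xi=sk$. Draw tag $e\in\{0,\dots,d\}$ with probability $\pi_e=s\xi^{d-e}$, and play $x_e$. With the remaining probability, play an equilibrium plan and keep the balance. The change $\Delta$ in the balance is the sum of the applicable terms:

$$\xi\,r(o)\ \text{ on tag }0,\qquad-\xi\,h_e(o)\ \text{ on tag }e+1,\qquad-\xi^{e+2}f_e(o)\ \text{ on tag }2e+2 .$$

For small $s$ the probabilities are valid and $|\Delta|\le k/2$. We have $\xi\pi_{e+1}=\pi_e$ and $\xi^{e+2}\pi_{2e+2}=\pi_e$. Hence (3) and (4) give

$$\mathbb E_{y^*}\Delta\le-\sum_e\pi_e\ell(x_e,y^*)=\mathbb E_{y^*}u ,$$

so the move is covered against $\mathcal Y^*$.

HAF's accounts are the exposure account and all accounts from the countable list that have valid probabilities, satisfy $|\Delta|\le k/2$, and are covered against $\mathcal Y^*$.

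**Growth.** Against $y$, every $h_e$ vanishes almost surely. Also $\pi_0\xi^2=\pi_{2e+2}\xi^{2e+4}=s\xi^{d+2}$. Therefore

$$\mathbb E_y\Delta\ge\mu s\,\xi^{d+1},\qquad\mathbb E_y\Delta^2\le Cs\,\xi^{d+2},$$

with $C$ independent of $s$. Let $\Phi(k)=\int_k^2t^{-d-1}\,dt$. For $|\Delta|\le k/2$, Taylor's theorem gives

$$\Phi(k+\Delta)\le\Phi(k)-k^{-d-1}\Delta+(d+1)2^{d+1}k^{-d-2}\Delta^2 .$$

The expected change of $\Phi$ is at most $-\mu s^{d+2}+C's^{d+3}$, which is a negative constant for small fixed $s$. Since $\Phi\ge0$ on $(0,3/2]$, optional stopping shows that the balance reaches $1$ from $k$ in $O(\Phi(k))$ expected moves.

After each transfer the balance lies in $[1/2,1)$. All the functions $g$ to be hedged satisfy $|g|\le2$, so hedging multiplies expected times by at most $1+2H$. Routing and the initial balance $2^{-i}B$ cost further constant factors. Including the exposure account, we conclude that for every non-twin $y$ and $m\ge0$,

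$$\mathbb E[\text{funding hands until }m\text{ has been paid to the reserve}]\le C_y\bigl(\Pi_y(B)+m\bigr). \tag{5}$$

Here a funding hand is one played under steps 2–4.

### A.4 The Universal Strategy and Zero Risk

**The learner.** In its $n$th hand, the learner explores any arm that it has explored fewer than $\log^2(n+2)$ times. If there is none, it plays the arm with the best mean in its exploration data. By Hoeffding's inequality, the probabilities of a wrong greedy choice are summable. Its first $n$ hands thus include at most $C\log^2(n+2)+N$ suboptimal ones, where $\mathbb EN<\infty$.

Let $S_n$ be the sum of its first $n$ payoffs, with $S_0=0$. If $V(y)>0$, this bound and Azuma's inequality show that the drawdown $m=\sup_n(-S_n)$ has finite mean.

**Proof of Theorem 6.** Take the credit to be the reserve plus all balances. A learner's hand has $k'-u=k$ and keeps the reserve nonnegative. Funding moves are hedged. Theorem 1 gives safety.

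A non-twin is not an equilibrium, so $V(y)>0$. Against a stationary opponent, we may generate the learner's hands and the funding hands as two independent streams. Once $1+m$ has been paid to the reserve, no further funding hand occurs. Conditioning on $m$ in (5) bounds the expected number of funding hands by $C_y(\Pi_y(B)+1+\mathbb Em)$. Each has regret at most $2$, and the learner adds $O(\log^2(2T))$. ∎

Replacing the learner by a best response to $y$ gives

$$R_y(B)=O(\Pi_y(B)). \tag{6}$$

This is the upper bound in case 3 of Theorem 4. Using only the exposure account, which needs no initial credit, proves case 1.

**Proof of Theorem 3.**

*Part 1.* Use Theorem 1 and suppose $k_t=0$. Then $x_t\in\mathcal S(0)$, and (1) gives $\mathbb E_{x_t,y^*}k_{t+1}\le0$ for every $y^*\in\mathcal Y^*$. So $k_{t+1}=0$ on every observation that some equilibrium opponent produces against $x_t$. If $y$ is not exposed, these include all the observations that $y$ produces. By induction, $x_t\in\mathcal S(0)$ for all $t$ almost surely.

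*Part 2.* Use step 1 of HAF. On the $n$th hand at which the reserve is below $1$, make the hedged exposure move if $n$ is a square. Otherwise use a second learner, whose arms are the vertices of $\mathcal S(0)$, and leave the credit unchanged. Every move is covered.

If $y$ is exposed, the reserve is below $1$ only finitely often almost surely, and the average payoff tends to $V(y)$. Otherwise the reserve stays at zero, and the average tends to $V_0(y)$.

*Part 3.* At zero credit, the hedged exposure move plays a plan in $\mathcal S(0)$. By (1), its payoff is at least its expected payment. Exposure thus implies $V_0(y)>0$.

Conversely, suppose that histories are disclosed and $y$ is not exposed. Take $x\in\mathcal S(0)$ and $y^*$ in the relative interior of $\mathcal Y^*$. Every history reached by $(x,y)$ is reached by $(x,y^*)$. Since $y^*$ is a best response to $x$, each opponent action on such a history is optimal against $x$ at its information set. Hence $y$ is also a best response to $x$, and $U(x,y)=0$. ∎

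### A.5 The Polynomial Lower Bound

Let $1\le d=d(y)<\infty$, and take the sets (2) with $n=d-1$. By minimality of $d$, there is $\bar y\in\mathcal F(O(A_0))$. Each fiber $\mathcal F(J_e)$ contains $\bar y$. Choose $y^e$ in its relative interior. Then there is $c_0\in(0,1]$ such that $\ell(a,y^e)\ge c_0$ whenever $a\notin A_e$.

For constants $1\le\lambda_0\le\dots\le\lambda_d$ chosen below, put

$$\theta_e=\lambda_eB^{e+1},\qquad y^*=\bar y+\sum_{e=0}^{n}\theta_e(y^e-\bar y),\qquad T=\lfloor B^{-d}/\lambda_d\rfloor .$$

Take $B$ small enough that $T\ge1$, $\sum_e\theta_e\le1/2$ and $\lambda_dB\le1$. Then $y^*\in\mathcal Y^*$. Write $q=q_y$ and $q^*=q_{y^*}$.

**Information.** Let $a\in A_0$, and let $i$ be the largest index with $a\in A_i$. On $O(\{a\})$ we have

$$q^*\ge q/2,\qquad q^*-q=\sum_e\theta_e(q_{y^e}-q).$$

By (2), term $e$ vanishes if $2e+2\le i$. On $Z$ it also vanishes if $e+1\le i$. Using $\log t\le t-1$, and summing over $O(\{a\})$,

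$$\mathrm{KL}(P_{a,y}\|P_{a,y^*})\le\sum_{o\notin Z}\frac{(q^*-q)^2}{q^*}+\sum_{o\in Z}q^*\le C\Bigl(\sum_{e:\,2e+2>i}\theta_e^2+\sum_{e\ge i}\theta_e\Bigr)\le C_1\lambda_i^2B^{i+1}.$$

The last step uses $\theta_e\le B^{i+1}$ for $e>i$. The constant $C_1\ge1$ does not depend on the $\lambda_e$.

**Loss.** If $i<n$, then $a\notin A_{i+1}$, so $\ell(a,y^*)\ge c_0\lambda_{i+1}B^{i+2}$. If $i=n$, then $1/T\ge\lambda_{i+1}B^{i+1}$. Choose $\lambda_0=5/c_0$ and $\lambda_{i+1}=40C_1\lambda_i^2/c_0$. Then

$$\mathrm{KL}(P_{a,y}\|P_{a,y^*})\le\frac1{40}\Bigl(\frac{\ell(a,y^*)}B+\frac1T\Bigr)\quad(a\in A_0),\qquad\ell(a,y^*)\ge5B\quad(a\notin A_0). \tag{7}$$

**Change of measure.** Run any $B$-safe strategy for $T$ hands. Stop as soon as a drawn plan takes $\sum_t\ell(a_t,y^*)$ above $4B$, before observing that hand. Against $y^*$, safety and Markov's inequality bound the probability of stopping by $1/4$.

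By (7), every completed hand uses a plan in $A_0$. The chain rule then bounds the divergence of the stopped transcript under $y$ from that under $y^*$ by $(4+1)/40=1/8$. Pinsker's inequality shows that the probability of stopping against $y$ is at most $1/2$.

With probability at least $1/2$, therefore, all $T$ plans lie in $A_0$. By (A2), each such plan has $U(a,y)=U(a,\bar y)\le0$. Hence $\mathrm{Reg}_T\ge V(y)T/2=\Omega(B^{-d})$. With (6), this proves case 3. ∎

### A.6 The Logarithmic Constant

Let $y$ have depth $0$ and not be exposed. Put $\delta=V(y)-V_0(y)>0$. Let $O_0$ be the union of the supports of the plans in $\mathcal S(0)$, and fix $y^\circ$ in the relative interior of $\mathcal Y^*$.

Non-exposure gives $q_{y^\circ}>0$ on $O_0\setminus Z$. Thus $K$ is bounded on $\mathcal S(0)$, and $c(y)>0$. Hedging the uniform mixture over $C_0$, at zero credit, gives a plan in $\mathcal S(0)$ whose support contains $O(C_0)$. Since $\mathcal F(O(C_0))=\varnothing$, this plan has $K>0$. Hence $c(y)<\infty$.

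**Upper bound.** Fix $x\in\mathcal S(0)$ and $0<\eta<K(x)$. The variational formula for KL and Sion's minimax theorem give

$$K(x)=\sup_{\phi\in\mathbb R^O}\ \min_{y^*\in\mathcal Y^*}\bigl[\mathbb E_{x,y}\phi-\log\mathbb E_{x,y^*}e^\phi\bigr].$$

After adding a constant, some $\phi$ therefore has $\mathbb E_{x,y^*}e^\phi\le1$ on $\mathcal Y^*$ and $\mathbb E_{x,y}\phi\ge K(x)-\eta$.

While $k<\varepsilon$, play $x$ and set $k'=ke^{\phi(o)}$. Since $U(x,\cdot)\ge0$, it suffices to hedge $g(y')=k(\mathbb E_{x,y'}e^\phi-1)$. This needs only $M=O(\varepsilon)$. By Wald's identity, the credit reaches $\varepsilon$ in at most $(\log(1/B)+O(1))/(K(x)-\eta)$ expected moves. Then switch to an $\varepsilon$-safe strategy of finite regret, which exists by (6). Therefore

$$\limsup_{B\to0}\frac{R_y(B)}{\log(1/B)}\le\frac{V(y)-U(x,y)+O(\varepsilon)}{K(x)-\eta}.$$

Let $\varepsilon\to0$, then $\eta\to0$, and optimize over $x$.

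**Lower bound.** Take the credit of Theor 1 and add $B$ to it. It still satisfies (1), is at least $B$, and starts at most at $2B$. Fix $\eta\in(0,1/2)$ and a small $\varepsilon>2B$. Let $\Psi=\log\min\{k,\varepsilon\}$.

Consider a hand with credit $k<\varepsilon$ and plan $x\in\mathcal S(k)$. Hoffman's bound gives $x'\in\mathcal S(0)$ with $\|x-x'\|_\infty\le Ck$. Let $y^*$ mix a minimizer in $K(x')$ with $y^\circ$, giving weight $\eta$ to $y^\circ$. Write $q=q_y$ and $q^*=q_{y^*}$. Then $\mathrm{KL}(P_{x',y}\|P_{x',y^*})\le K(x')+2\eta$, and $|q\log(q/q^*)|\le C_\eta$ on $O_0\setminus Z$.

Observations outside $O_0$ have probability $O(k)$. They contribute $O(k\log(\varepsilon/k))=O(\varepsilon)$ to the expected increase of $\Psi$. On $O_0\setminus Z$, apply $\log t\le t-1$ with $t=q^*k'/(qk)$:

$$\sum xq\log\frac{k'}k\le\sum xq\log\frac q{q^*}+\frac{\mathbb E_{x,y^*}k'}k-\sum xq .$$

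By (1), the middle term is at most $1$. The last sum is $1-O(k)$. The expected increase of $\Psi$ is thus at most $K(x')+2\eta+C'_\eta\varepsilon$.

Let $\gamma=V(y)-U(x,y)$ be this hand's regret. For small $\varepsilon$ we have $\gamma\ge\delta/2$, and the definition of $c(y)$ gives $K(x')\le(\gamma+O(\varepsilon))/c(y)$. Taking $\varepsilon$ small in terms of $\eta$, the expected increase of $\Psi$ is at most

$$\gamma\Bigl(\frac1{c(y)}+\frac{6\eta}\delta\Bigr).$$

If total regret is finite, the first time that $k\ge\varepsilon$ has finite mean, because $\gamma\ge\delta/2$ before then. Optional stopping for the bounded process $\Psi$ yields

$$\sup_T\mathrm{Reg}_T\ge\frac{\log(\varepsilon/2B)}{1/c(y)+6\eta/\delta}.$$

Let $B\to0$ and then $\eta\to0$. This proves case 2. ∎

### A.7 Twins

**Case 4 of Theorem 4.** Let $y^*$ witness that $y$ is a twin. Call a pure plan *costly* if $\ell(a,y^*)>0$. All other pure plans earn $0$ against $y$, by (A2). Since $V(y)>0$, costly plans exist. Let $\ell_{\min}>0$ be their least loss.

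Until a costly plan is drawn, the transcripts under $y$ and $y^*$ have the same law. By safety, the probability of ever drawing one is at most $B/\ell_{\min}$. The expected payoff of each hand against $y$ is therefore at most $V(y)B/\ell_{\min}$. ∎

**Proof of Theorem 5, lower bound.** There is nothing to prove if $I(y)=\infty$. Otherwise, let $\lambda$ and $y^*$ satisfy the condition defining $I(y)$. The chain rule and safety bound the divergence of the $T$-hand transcript under $y^*$ from that under $y$ by $\lambda B$.

Let $E_T$ be the event that at most $\sqrt T$ plans are costly. Safety gives $P_{y^*}(E_T)\to1$. Data processing gives

$$\mathrm{kl}\bigl(P_{y^*}(E_T),P_y(E_T)\bigr)\le\lambda B,$$

so $\liminf_TP_y(E_T)\ge e^{-\lambda B}$. Plans that are not costly have zero divergence, and hence earn $0$ against $y$. Thus $L_y(B)\ge V(y)e^{-\lambda B}$. Let $\lambda\downarrow I(y)$.

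**Upper bound.** Fix $0<\lambda<I(y)$. For each $y^*\in\mathcal Y^*$, some $a$ has $\mathrm{KL}(P_{a,y^*}\|P_{a,y})>\lambda\ell(a,y^*)$. The variational formula gives $\phi\in\mathbb R^O$ with

$$\mathbb E_{a,y}e^\phi=1,\qquad\mathbb E_{a,y^*}[\phi+\lambda u]>0 .$$

The second expression is affine in $y^*$. By compactness and the minimax theorem, there are a finite mixture of pairs $(a,\phi)$ and an $\eta>0$ such that $\mathbb E_{y^*}[\phi+\lambda u]\ge\lambda\eta$ throughout $\mathcal Y^*$.

Draw a pair from this mixture, play $a$, and change the credit by $\Delta=\eta-\phi(o)/\lambda$. Let $b=\max|\Delta|$. While $k\ge b$, this move is covered against $\mathcal Y^*$, and we hedge it. If $k<b$, play an equilibrium plan forever.

Against $y$ we have $\mathbb Ee^{-\lambda\Delta}=e^{-\lambda\eta}<1$. The credit therefore has positive drift. By the maximal inequality for the supermartingale $e^{-\lambda k}$, it falls below $b$ with probability at most $e^{-\lambda(B-b)}$. Otherwise it reaches any prescribed level $N$.

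At that level, switch to a best response to $y$ with $k'=k+u$, reverting to equilibrium play if $k<1$. Since $V(y)>0$, the probability of reverting tends to zero as $N\to\infty$. Equilibrium play has regret at most $V(y)$ per hand. Hence $L_y(B)\le V(y)e^{\lambda b}e^{-\lambda B}$. ∎
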